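# Distributed binary identification when the attacker reschedules its flips

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive methods for identification from tampered binary observations usually assume that bits are flipped at random. We ask what happens if the attacker must respect the number of flips but may choose their positions, staying within $B$ flips of the random schedule. We assume bounded exogenous regressors, independent noises with known laws, and known nondegenerate flip probabilities.

For $n$ nodes, $p>n$ parameters and jointly exciting i.i.d. regressors, the minimax error after $T$ steps, at confidence $1-1/T$, has order $\min\{1,(B^2\log T/T)^{1/4}\}$ for every $B\ge1$. The order for $B=0$ is $(\log T/T)^{1/2}$. The lower bound is achieved by a causal attacker.

For arbitrary regressors we introduce a multiscale excitation index that controls the error of a distributed elimination algorithm. A converse holds up to logarithmic factors for deterministic regressors, nearby parameters, anticipating attackers and $B$ at least a constant times $\log T$. Against such attackers, periodic regressors cannot identify more than $2n$ parameters. Jointly exciting regressors applied in long runs achieve the best possible order on any connected network.

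## 1 Introduction

Identification from binary sensors was initially developed for periodic inputs [1]. Diffusion strategies later allowed a network to identify a parameter under a cooperative excitation condition, from real-valued data [2] or from binary data [3].

Tampering with the bits has been studied more recently. The algorithms in [4] handle known and unknown flip probabilities at one sensor, and those in [5] combine tampering with differential privacy. The closest work to ours is that of Guo and Zhang [6]. For a network in which node $i$ suffers flips with known probabilities $(p_i,q_i)$, they bound the squared error by a logarithm divided by the least eigenvalue of the joint information matrix.

In these papers the attacker acts as a memoryless channel. A Byzantine attacker with the same flip counts could skip a flip where it does little harm and use it later. Feature-dependent flips are familiar in classification [7], and the estimator of [8] tolerates unknown nonstationary noise. Both approaches need the decision boundary to be preserved, and an attacker who moves flips can shift it. Estimation from aggregated counts is studied as learning from label proportions [9], where the groups are given in advance. This leaves the following question: *which excitation is needed, and which accuracy is possible, when the number of flips is prescribed but their timing is not?*

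We let the attacker run at most $B$ flips ahead of or behind the memoryless channel, so that $B=0$ is the channel of [6]. Under Assumptions 1–4 below, our contributions are as follows.

1. We define an excitation index that counts only those time windows on which two parameters predict bit counts more than $B$ apart in Wasserstein distance. It bounds the error of a distributed algorithm (Theorem 1). It is also necessary up to logarithmic factors, for deterministic regressors, nearby parameters, anticipating attackers and $B\gtrsim\log T$ (Theorem 5).

2. For $n<p$ and periodic or stationary finitely dependent regressors, we construct a causal attack that forces an error of order $\min\{1,(B^2\log T/T)^{1/4}\}$ (Theorem 2). Thus no algorithm retains the rate of [6], even for $B=1$.

3. We determine the minimax error up to constants for several classes of regressors (Theorem 9). It depends on the number of nodes and on the order in which the regressors are applied. The information matrix records neither.

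The algorithm uses pairwise tests on a net, following Le Cam and Birgé [10]. The tangent feedback in the causal attack is borrowed from the pursuit problem of Lifshits and Setterqvist [11]. The converse builds on strong approximation [12, 13], which already shows that logarithmic errors can hide everything about an i.i.d. sum with exponential moments except its mean and variance.

Section 2 gives the model and the algorithm, and Section 3 contains the results and proofs. Section 4 compares four designs, and Section 5 concludes.

### 1.1 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean, and $\mathrm{KL}$ denotes relative entropy. For a sequence $z$ and an interval $I$, put $z(I)=\sum_{k\in I}z_k$.

The horizon $T$ is a sufficiently large power of two. For $\ell\in\{1,2,4,\dots,T\}$, let $\mathcal D_\ell$ be the partition of $[T]$ into consecutive intervals of length $\ell$. These intervals are called dyadic.

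Positive constants $c,K$ may change from line to line. They depend on the fixed data of the model, including $n$ and $p$, but never on $T$ or $B$. We write $a\asymp b$ if $cb\le a\le Kb$.

**Communication graph.** The nodes $[n]$ form an undirected graph $G$ of diameter $D(G)$. The set $N_i$ consists of $i$ and its neighbors.

## 2 Model Formulation

### 2.1 Model Description Under Rescheduled Tampering

At time $k\in[T]$, node $i$ knows a regressor $\varphi_{k,i}\in\mathbb R^p$. Its plant and sensor produce

$$y_{k,i}=\varphi_{k,i}^\top\theta+w_{k,i},\qquad x_{k,i}=\mathbf 1\{y_{k,i}\le C\},$$

where $\theta\in\Omega$ is unknown and $w_{k,i}$ has distribution function $F_i$.

The *nominal bit* $z_{k,i}$ is obtained by flipping $x_{k,i}$ with probability $p_i$ if $x_{k,i}=1$, and with probability $q_i$ if $x_{k,i}=0$. The coins used are independent of each other and of everything else. Given the regressors, $z_{k,i}$ has mean

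$$\pi_{k,i}(\theta)=q_i+(1-p_i-q_i)F_i(C-\varphi_{k,i}^\top\theta).$$

The node receives a bit $s_{k,i}$ chosen by the attacker.

**Definition 1 (Backlog).** Let $B\ge0$ be an integer. An *attack with backlog $B$* is a randomized map from $(\theta,\varphi,x,z)$ to a binary array $s$ such that

$$\Big|\sum_{k\le t}\mathbf 1\{x_{k,i}=v\}\,(s_{k,i}-z_{k,i})\Big|\le B\qquad(t\in[T],\ i\in[n],\ v\in\{0,1\}).\tag{1}$$

It is *causal* if the bits sent at time $k$ use only data up to time $k$. A general attack may anticipate.

Condition (1) says that, for each type of flip, the number made is always within $B$ of the number scheduled.

**Identification objective.** Let $R_T(B)$ be the infimum of those $\varepsilon$ for which some estimator $\hat\theta(\varphi,s)$ satisfies

$$\Pr\{\|\hat\theta-\theta\|>\varepsilon\}\le 1/T$$

for all $\theta\in\Omega$ and all attacks with backlog $B$. Define $R_T^{\rm c}(B)\le R_T(B)$ in the same way using causal attacks. Our lower bounds therefore apply even to centralized estimators.

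### 2.2 Identifiability Analysis

Call the regressors *regular* if the sequence $\varphi_k=(\varphi_{k,1},\dots,\varphi_{k,n})$ is deterministic and periodic, or stationary and $m$-dependent. This includes i.i.d. regressors and FIR regressors formed from i.i.d. inputs. Let $\mu_i(\theta)$ and $\nu_i(\theta)$ be the averages of $\pi_{k,i}(\theta)$ and $\pi_{k,i}(\theta)(1-\pi_{k,i}(\theta))$, taken over a period or in expectation.

Under the assumptions below, $\mu=(\mu_i)$ and $\nu=(\nu_i)$ are continuous and $\Omega$ contains a ball. Applying the Borsuk–Ulam theorem to spheres inside this ball gives the following fact.

> **(BU)** If $n<p$, then for every sufficiently small $\delta>0$ there are $\theta,\eta\in\Omega$ with $\|\theta-\eta\|=\delta$ and $\mu(\theta)=\mu(\eta)$. If $2n<p$, one can also require $\nu(\theta)=\nu(\eta)$.

This shows that some restriction on timing is unavoidable. Take i.i.d. regressors and such a pair, and let $\eta$ be the true parameter. Flip ones with probability $p_i$ and zeros with probability

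$$q_i+\frac{\pi_{k,i}(\theta)-\pi_{k,i}(\eta)}{1-F_i(C-\varphi_{k,i}^\top\eta)}.$$

Averaged over the regressors, the flip probabilities are exactly $(p_i,q_i)$. Yet the data have the nominal law at $\theta$.

To measure what survives under (1), condition on the regressors and let $Z_{I,i}=\sum_{k\in I}z_{k,i}$. The 1-Wasserstein distance between its laws at $\theta$ and $\eta$ is

$$W_{I,i}(\theta,\eta)=\sum_{j\ge0}\big|\Pr\nolimits_\theta\{Z_{I,i}\le j\}-\Pr\nolimits_\eta\{Z_{I,i}\le j\}\big|.$$

It is at least the absolute difference of the means.

**Definition 2 (Excitation index).** For real $B\ge0$,

$$\mathcal E_B(\theta,\eta)=\max_{i\in[n]}\ \max_{\ell}\ \frac1\ell\sum_{I\in\mathcal D_\ell}\big(W_{I,i}(\theta,\eta)-B\big)_+^2 .$$

### 2.3 Assumptions

**Assumption 1 (Parameter set).** The known set $\Omega\subset\mathbb R^p$ is compact and convex, with nonempty interior. Put $L=\max_{\eta\in\Omega}\|\eta\|$.

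**Assumption 2 (Regressors).** We have $\|\varphi_{k,i}\|\le M$. The regressors are independent of the noises, and their law does not depend on $\theta$.

**Assumption 3 (Noises and flips).** The noises are independent over $k$ and $i$. The quantities $F_i,p_i,q_i$ and $B$ are known, and $p_i+q_i\ne1$. On $[C-LM,C+LM]$, each $F_i$ has a density between $f_{\min}>0$ and $f_{\max}<\infty$. For some $\kappa>0$, the numbers $p_i,q_i$ and the values of $F_i$ on this interval lie in $[\kappa,1-\kappa]$.

**Assumption 4 (Graph).** The diameter $D(G)$ is finite.

**Remark 1.** These assumptions give $\pi_{k,i}\in[\kappa,1-\kappa]$. Each of the four values of $(x_{k,i},z_{k,i})$ has probability at least $\kappa^2$ given the regressors. With $\beta=f_{\min}\min_i|1-p_i-q_i|$ and $\Lambda=Mf_{\max}$,

$$\beta\,|\varphi_{k,i}^\top(\theta-\eta)|\le|\pi_{k,i}(\theta)-\pi_{k,i}(\eta)|\le\Lambda\|\theta-\eta\|.\tag{2}$$

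### 2.4 Distributed Recursive Elimination Algorithm

Fix a $(2n\Lambda T^3)^{-1}$-net $\Omega_T\subset\Omega$ with $|\Omega_T|\le KT^{3p}$, and put $h=2\log(8nT^3|\Omega_T|)$. For $\eta,\zeta\in\Omega_T$ define

$$g_{I,i}^{\eta,\zeta}(r)=\sum_{j=0}^{r-1}\operatorname{sign}\big(\Pr\nolimits_\eta\{Z_{I,i}\le j\}-\Pr\nolimits_\zeta\{Z_{I,i}\le j\}\big).$$

This function is 1-Lipschitz, and

$$\mathbb E_\zeta\, g_{I,i}^{\eta,\zeta}(Z_{I,i})-\mathbb E_\eta\, g_{I,i}^{\eta,\zeta}(Z_{I,i})=W_{I,i}(\eta,\zeta).\tag{3}$$

**Algorithm 1.**

*Initialization.* Node $i$ starts with the candidate set $\Theta_i=\Omega_T$. For each length $\ell$ and ordered pair $(\eta,\zeta)$ it keeps two numbers $Q$ and $U$, initially zero.

For $t=1,\dots,T$, each node performs two steps.

1. *Adaptation.* For each dyadic interval $I$ ending at $t$ and each pair $(\eta,\zeta)$, put $\ell=|I|$, $g=g_{I,i}^{\eta,\zeta}$ and $\lambda_I=(W_{I,i}(\eta,\zeta)-8B)_+/\ell$. Update
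$$Q\leftarrow Q+\ell\lambda_I^2,\qquad U\leftarrow U+\lambda_I\Big[g\Big(\sum_{k\in I}s_{k,i}\Big)-\mathbb E_\eta\, g(Z_{I,i})-4B\Big].$$
Delete $\eta$ from $\Theta_i$ if $Q\ge h$ and $U\ge Q/2$.

2. *Combination.* Set $\Theta_i\leftarrow\bigcap_{j\in N_i}\Theta_j$.

*Output.* After $D(G)$ further combination steps, node $i$ returns any $\hat\theta_i\in\Theta_i$. If $\Theta_i$ is empty, it returns any point of $\Omega_T$.

## 3 Main Results

Assumptions 1–4 are in force throughout this section. We first show that a large excitation index is sufficient for identification.

**Theorem 1 (Error bound).** *For every $\theta\in\Omega$ and every attack with backlog $B$, with probability at least $1-T^{-2}$,*

$$\mathcal E_{8B}(\hat\theta_i,\theta)\le(\sqrt h+1)^2\le K\log T\qquad\text{for all }i\in[n].$$

**Proof.** Condition on the regressors, so that all $\lambda_I$ and $Q$ are deterministic. By (1), the received count on an interval differs from $Z_{I,i}$ by at most $4B$. Fix a node, a length, a pair $(\eta,\zeta)$ and a time. Write $g_I=g_{I,i}^{\eta,\zeta}(Z_{I,i})$. By (3),

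$$Q+\sum_I\lambda_I(g_I-\mathbb E_\zeta g_I)\ \le\ U\ \le\ \sum_I\lambda_I(g_I-\mathbb E_\eta g_I),\tag{4}$$

where the sums run over the intervals completed so far.

Changing one nominal bit in $I$ changes either sum by at most $\lambda_I$, and $\sum_I\ell\lambda_I^2=Q$. By the bounded differences inequality, the right sum is at least $Q/2$ with $\Pr_\eta$-probability at most $e^{-Q/2}$. Likewise, the left sum is at most $-Q/2$ with $\Pr_\zeta$-probability at most $e^{-Q/2}$.

Let $\bar\theta$ be a net point nearest to $\theta$. Among the tests with $Q\ge h$, consider the first event for pairs $(\bar\theta,\zeta)$ and the second event for pairs $(\eta,\bar\theta)$. There are at most $4nT|\Omega_T|$ such events, and they depend only on $z$. Their union has $\Pr_{\bar\theta}$-probability at most $1/(2T^2)$. By (2), the laws of $z$ at $\theta$ and $\bar\theta$ are within $1/(2T^2)$ in total variation. So the union has $\Pr_\theta$-probability at most $T^{-2}$.

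Outside this union, (4) shows that $\bar\theta$ is never deleted. It also shows that every $\eta$ with $\mathcal E_{8B}(\eta,\bar\theta)\ge h$ is deleted by some node, and hence by all nodes. Thus $\mathcal E_{8B}(\hat\theta_i,\bar\theta)<h$.

Finally, $W_{I,i}(\theta,\bar\theta)\le|I|\Lambda\|\theta-\bar\theta\|$. By the triangle inequality, replacing $\bar\theta$ with $\theta$ changes $\sqrt{\mathcal E_{8B}}$ by at most $\sqrt T\Lambda\|\theta-\bar\theta\|\le1$. $\square$

**Remark 2.** For $B=0$, the term $\ell=1$ and (2) give

$$\|\hat\theta_i-\theta\|^2\le \frac{K\log T}{\lambda_{\min}\big(\sum_{k,j}\varphi_{k,j}\varphi_{k,j}^\top\big)},$$

which has the form of the bound in [6]. The recursion of [6] is much cheaper and allows feedback regressors. Algorithm 1 uses $T^{O(p)}$ operations.

We next show that this bound can fail for every estimator as soon as $B=1$.

**Theorem 2 (Fourth-root barrier).** *If the regressors are regular and $n<p$, then for all $B\ge1$,*

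$$R_T^{\rm c}(B)\ge c\min\{1,(B^2\log T/T)^{1/4}\}.$$

The proof uses two lemmas. The first is the usual two-point argument.

**Lemma 3.** *Suppose that an attack at $\theta$ and an attack at $\eta$, both with backlog $B$, give laws of $(\varphi,s)$ that can be coupled to agree with probability greater than $2/T$. Then $R_T(B)\ge\|\theta-\eta\|/2$. If both attacks are causal, the same holds for $R_T^{\rm c}(B)$. It suffices that the relative entropy of the two laws is at most $\frac12\log T$.*

**Proof.** One estimate cannot be at distance less than $\|\theta-\eta\|/2$ from both parameters. So at any smaller radius the two error probabilities sum to more than $2/T$. For the last claim, any two laws can be coupled to agree with probability at least $\frac12e^{-\mathrm{KL}}$ [14, Lemma 2.6]. $\square$

The second lemma constructs the attack. The attacker keeps a hidden counter and computes the estimator's posterior for it. It uses the counter to imitate the false parameter, with a small correction that keeps the posterior mean away from the counter's limits.

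**Lemma 4 (Causal imitation).** *Put $\Delta_{k,i}=\pi_{k,i}(\theta)-\pi_{k,i}(\eta)$. Suppose there are functions $u_{k,i}$ of $\varphi_1,\dots,\varphi_k$, for $k\ge0$, such that*

$$|\Delta_{k,i}|,\,|u_{k,i}|\le\delta\le\kappa^2/240,\qquad \mathbb E[\Delta_{k,i}+u_{k,i}-u_{k-1,i}\mid\varphi_1,\dots,\varphi_{k-1}]=0.\tag{5}$$

*Then for every $B\ge1$ there is a causal attack at $\eta$ with backlog $B$ such that*

$$\mathrm{KL}\big(\mathrm{Law}_\eta(\varphi,s)\,\big\|\,\mathrm{Law}_\theta(\varphi,z)\big)\le KT\delta^4/B^2 .$$

**Proof.** The nodes are attacked independently given the regressors, so their relative entropies add. We fix one node and drop its index.

*Step 1: the attack.* The attacker privately draws $J_0\sim\mathrm{Bin}(B,1/2)$ and maintains a counter $J_k\in\{0,\dots,B\}$. Let

$$\mathcal G_k=\sigma(\varphi_j,s_j:j\le k),\qquad b_k=\mathbb E[J_k\mid\mathcal G_k].$$

At time $k$ it uses a number $\alpha=\alpha_k$ with $|\alpha|\le2\delta$. This number is determined by $\mathcal G_{k-1}$ and $\varphi_k$, and is specified in Step 3. Write $J=J_{k-1}$, $b=b_{k-1}$ and $\pi=\pi_k(\eta)$. Assume inductively that $b\in[B/4,3B/4]$. Probabilities in Steps 1 and 2 are conditional on the regressors.

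- If $\alpha\le0$, put $a=|\alpha|/b$. When $(x_k,z_k)=(0,1)$, with probability $aJ/\Pr\{x_k=0,z_k=1\}$ send $s_k=0$ and decrease the counter by one.
- If $\alpha>0$, put $a=\alpha/(B-b)$. When $(x_k,z_k)=(0,0)$, with probability $a(B-J)/\Pr\{x_k=0,z_k=0\}$ send $s_k=1$ and increase the counter by one.

In all other cases, send $s_k=z_k$ and leave the counter unchanged.

These probabilities are valid because $aB\le8\delta<\kappa^2$. Only positions with $x_k=0$ are altered, and $\sum_{k\le t}(s_k-z_k)=J_t-J_0$. Hence (1) holds. Moreover,

$$\Pr\{s_k=1\mid\mathcal G_{k-1},\varphi_k\}=\pi+\alpha,\qquad \mathbb E[b_k-b\mid\mathcal G_{k-1},\varphi_k]=\alpha.\tag{6}$$

*Step 2: the posterior.* We claim that, given $\mathcal G_k$, the counter is distributed as a sum of $B$ independent Bernoulli variables, possibly degenerate. Equivalently, its generating polynomial has only real zeros (see [15]). This holds for $k=0$.

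Replacing $(J,s_k,\pi)$ by $(B-J,1-s_k,1-\pi)$ exchanges the transition laws of the two cases. So we may assume $\alpha\le0$. Let $\Phi(\xi)$ be the generating polynomial at time $k-1$. By induction it is proportional to $\prod_j(\xi+r_j)$, with at most $B$ factors and all $r_j\ge0$. By Bayes' rule, the next polynomial is proportional to

$$\pi\Phi-a\xi\Phi'\quad\text{if }s_k=1,\qquad (1-\pi)\Phi+a\Phi'\quad\text{if }s_k=0 .$$

The case $a=0$ is trivial. For $a>0$, division by $\Phi$ gives

$$\pi-a\sum_j\frac{\xi}{\xi+r_j}\qquad\text{and}\qquad 1-\pi+a\sum_j\frac1{\xi+r_j}.$$

Let $\xi$ be nonreal. In each sum, the nonreal terms have imaginary parts of the same sign. So an expression can vanish only if all its terms are real. In that case the first is at least $\pi-aB>0$, and the second equals $1-\pi$. This proves the claim.

Consequently, the posterior variance $V$ of $J$ is at most $b$, and $0\le aV\le|\alpha|$. Bayes' rule also gives

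$$b_k-b=-\frac{aV}{\pi+\alpha}\quad\text{if }s_k=1,\qquad b_k-b=\frac{\alpha+aV}{1-\pi-\alpha}\quad\text{if }s_k=0.$$

Both values are nonpositive, and both denominators are at least $\kappa/2$. Including the symmetric case, we obtain

$$|b_k-b_{k-1}|\le4\delta/\kappa,\qquad b_k-b_{k-1}\text{ is zero or has the sign of }\alpha_k.\tag{7}$$

*Step 3: the feedback.* Set $\varepsilon=6\delta/(\kappa B)\le1/40$ and $H=\kappa/(54\varepsilon)$. Let

$$\psi(y)=\begin{cases}\tan 8y,&|y|\le\frac18\arctan H,\\ H\operatorname{sign}y,&\text{otherwise.}\end{cases}$$

Define

$$Y_k=\frac{b_k+u_k}{B}-\frac12,\qquad \gamma_k=\frac\delta H\,\psi(Y_{k-1})=9B\varepsilon^2\psi(Y_{k-1}),\qquad \alpha_k=\Delta_k-\gamma_k .$$

Then $|\gamma_k|\le\delta$, so $|\alpha_k|\le2\delta$ as required.

Suppose that $b_{k-1}/B-1/2\ge1/5+\varepsilon$. Then $Y_{k-1}\ge1/5>\frac18\arctan H$, so $\gamma_k=\delta$ and $\alpha_k\le0$. By (7), $b_k\le b_{k-1}$. The symmetric statement holds at the lower end, and $b_k/B$ moves by at most $\varepsilon$ per step. Therefore

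$$|b_k/B-1/2|\le1/5+2\varepsilon\le1/4$$

for all $k$. This closes the induction of Step 1.

*Step 4: the cost of the feedback.* By causality and Assumption 2, $\varphi_k$ is independent of the past received bits given the past regressors. Hence (5)–(7) give

$$|Y_k-Y_{k-1}|\le\varepsilon,\qquad \mathbb E[Y_k-Y_{k-1}\mid\mathcal G_{k-1}]=-9\varepsilon^2\psi(Y_{k-1}).$$

Let $\Psi(y)=\int_0^y\psi\ge0$. Almost everywhere, $0\le\psi'\le8(1+\psi^2)$ and $|(\log(1+\psi^2))'|\le16H$. Since $e^{16H\varepsilon}\le2$, it follows that

$$\Psi(y+t)\le\Psi(y)+t\psi(y)+8\varepsilon^2\big(1+\psi(y)^2\big)\qquad(|t|\le\varepsilon).$$

Thus

$$\mathbb E\Psi(Y_k)\le\mathbb E\Psi(Y_{k-1})+8\varepsilon^2-\varepsilon^2\,\mathbb E\psi(Y_{k-1})^2 .$$

Also $|Y_0|\le\varepsilon$, so $\Psi(Y_0)\le8\varepsilon^2$. Summing over $k$ gives $\sum_{k\le T}\mathbb E\psi(Y_{k-1})^2\le8(T+1)$.

By (6), the conditional mean of $s_k$ is $\pi_k(\theta)-\gamma_k$. The chain rule and the $\chi^2$ bound for Bernoulli laws show that the relative entropy is at most

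$$\frac2\kappa\sum_{k\le T}\mathbb E\gamma_k^2\le KTB^2\varepsilon^4\le \frac{KT\delta^4}{B^2}.\qquad\square$$

**Proof of Theorem 2.** By (BU), choose $\theta,\eta$ with $\mu(\theta)=\mu(\eta)$ and

$$\|\theta-\eta\|=c_1\min\{1,(B^2\log T/T)^{1/4}\},$$

where $c_1$ is a small constant. In the periodic case take $u_{k,i}=-\sum_{j\le k}\Delta_{j,i}$. In the $m$-dependent case take $u_{k,i}=\sum_{j=1}^m\mathbb E[\Delta_{k+j,i}\mid\varphi_1,\dots,\varphi_k]$.

Since $\Delta_{k,i}$ has average zero, (5) holds with $\delta=K\|\theta-\eta\|$. Use the attack of Lemma 4 at $\eta$, and $s=z$ at $\theta$. The relative entropy is at most $Kc_1^4\log T\le\frac12\log T$, so Lemma 3 applies. $\square$

We now return to arbitrary regressor sequences and prove a converse to Theorem 1.

**Theorem 5 (Necessity of excitation).** *There are constants $c_0,K_0>0$, independent of the regressor sequence, with the following property. Let the regressors be deterministic and let $B\ge K_0\log T$. If $\theta,\eta\in\Omega$ satisfy*

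$$\|\theta-\eta\|\le c_0,\qquad \mathcal E_{B/(K_0\log T)}(\theta,\eta)\le c_0,$$

*then $R_T(B)\ge\|\theta-\eta\|/2$.*

**Remark 3.** Following [16], introduce the modulus

$$\omega(B,v)=\sup\{\|\theta-\eta\|:\theta,\eta\in\Omega,\ \mathcal E_B(\theta,\eta)\le v\}.$$

Suppose that $\operatorname{diam}\Omega\le c_0$ and $B\ge K_0\log T$. For every deterministic regressor sequence, Theorems 1 and 5 give

$$\tfrac12\,\omega\big(B/(K_0\log T),\,c_0\big)\le R_T(B)\le\omega(8B,\,K\log T).$$

The proof needs three lemmas, each concerning a single node. Let $m_I$ and $\sigma_I^2$ be the mean and variance of $z(I)$ at $\theta$. Primes denote the corresponding objects at $\eta$. Then $\sigma_I^2\asymp\sigma_I'^2\asymp|I|$. Put

$$d_I=|m_I-m_I'|+|\sigma_I-\sigma_I'|.$$

Let $X$ and $X'$ be vectors of independent Gaussian variables with the same means and variances as $z$ and $z'$, respectively.

**Lemma 6 (Gaussian approximation).**

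1. *(Goldstein [17].) The 1-Wasserstein distance between $z(I)$ and $X(I)$ is at most $\sigma_I^{-2}\sum_{k\in I}\mathbb E|z_k-\mathbb Ez_k|^3\le1$.*
2. *(Sakhanenko [13], for bounded summands.) There is a coupling of $z$ and $X$ with $\mathbb E\exp\big(c\max_{t\le T}|z([t])-X([t])|\big)\le1+T$.*

The Wasserstein distance between $X(I)$ and $X'(I)$ is at most $d_I$. Testing with the functions $t$ and $|t-m_I|$ shows that it is at least $|m_I-m_I'|$ and at least $\frac23|\sigma_I-\sigma_I'|-|m_I-m_I'|$. Part 1 therefore gives

$$d_I/4-2\le W_I\le d_I+2.\tag{8}$$

**Lemma 7 (Removing small discrepancies).** *For $A>0$ there is a function $\tilde X$ of $X$ such that*

$$\mathrm{KL}(\tilde X\,\|\,X')\le K\sum_{I\text{ dyadic}:\ d_I>A}\frac{d_I^2}{|I|},$$

*and, with probability at least $1-T^{-2}$,*

$$\max_{t\le T}|X([t])-\tilde X([t])|\le KA\log T.$$

**Proof.** For a dyadic $I$ with left and right halves $I_1,I_2$, set $a_I=\sigma_{I_1}^2/\sigma_I^2$ and $\tau_I=\sigma_{I_1}\sigma_{I_2}/\sigma_I$. Then

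$$X(I_1)=m_{I_1}+a_I(X(I)-m_I)+\tau_I\xi_I,$$

where the $\xi_I$ are independent standard normal variables, independent of $X([T])$. Put $\chi_I=(X(I)-m_I)/\sigma_I$.

*Construction.* We define $\tilde X$ from long intervals to short ones, writing $e(I)=X(I)-\tilde X(I)$. Set $\tilde X([T])=X([T])$ if $d_{[T]}>A$. Otherwise set $\tilde X([T])=m'_{[T]}+\sigma'_{[T]}\chi_{[T]}$.

Call $I$ *quiet* if $d_{I_1},d_{I_2}\le A$. Put

$$\tilde X(I_1)=\begin{cases}m'_{I_1}+a_I'(\tilde X(I)-m_I')+\tau_I'\xi_I,&I\text{ quiet},\\ X(I_1)-a_I'\,e(I),&\text{otherwise,}\end{cases}$$

and $\tilde X(I_2)=\tilde X(I)-\tilde X(I_1)$. This map is triangular and invertible. So at every stage the sums of $X$ and $\tilde X$ defined so far generate the same $\sigma$-field.

*Relative entropy.* Apply the chain rule in the order of construction. A quiet interval contributes zero, because $\tilde X(I_1)$ is drawn from the conditional law prescribed by $X'$.

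For any other interval, translate both conditional laws by $a_I'e(I)$. They become the conditional laws of $X(I_1)$ given $X(I)$ and of $X'(I_1)$ given $X'(I)$, both evaluated at the total $X(I)$. By the chain rule for the pair of halves, the expected contribution is at most

$$\sum_{j=1,2}\mathrm{KL}\big(X(I_j)\,\|\,X'(I_j)\big)\le K\,\frac{\max\{d_{I_1},d_{I_2}\}^2}{|I|}.$$

The maximum here exceeds $A$. The total $\tilde X([T])$ contributes at most $Kd_{[T]}^2/T$ if $d_{[T]}>A$, and zero otherwise. This proves the first claim.

*Distance.* The construction gives $e(I_1)=a_I'e(I)+\rho_I$. Here $\rho_I=0$ unless $I$ is quiet, in which case

$$\rho_I=(m_{I_1}-m'_{I_1})-a_I'(m_I-m_I')+(a_I-a_I')\sigma_I\chi_I+(\tau_I-\tau_I')\xi_I.$$

The quantities $a_I$ and $\tau_I$ are smooth functions of $(\sigma_{I_1},\sigma_{I_2})$, homogeneous of degrees zero and one. For quiet $I$, this gives $|a_I-a_I'|\le KA/\sqrt{|I|}$ and $|\tau_I-\tau_I'|\le KA$. So $\rho_I$ is a combination of $1,\chi_I,\xi_I$ with coefficients bounded by $KA$. Similarly, $e([T])$ is such a combination of $1$ and $\chi_{[T]}$.

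If $I=(t_0,t_1]$ has midpoint $t$, then

$$e([t])=(1-a_I')\,e([t_0])+a_I'\,e([t_1])+\rho_I.$$

Hence each $e([t])$ is a combination of $e([T])$ and of the $\rho_I$ along one nested chain of intervals, with deterministic weights in $[0,1]$.

For $I'\subset I$, the correlation of $\chi_{I'}$ and $\chi_I$ is $\sigma_{I'}/\sigma_I\le K\sqrt{|I'|/|I|}$. This decays geometrically along the chain. So $e([t])$ is Gaussian, with mean bounded by $KA\log T$ and variance at most $KA^2\log T$. A union bound over $t$ proves the second claim. $\square$

**Lemma 8 (Monotone coupling; cf. Efron [18]).** *For $b$ independent nondegenerate Bernoulli variables there is a random coordinatewise increasing chain $V^0\le\dots\le V^b$ in $\{0,1\}^b$ such that $V^j$ has their joint law conditioned on the sum being $j$.*

**Proof.** We use induction on $b$. The law of the sum of the first $b-1$ bits is log-concave. Hence the probability that the last bit equals one, given total $j$, is nondecreasing in $j$. One uniform variable therefore realizes these last bits as a nondecreasing binary sequence $\iota_j$. The sequence $j-\iota_j$ is also nondecreasing. Take an independent chain $\bar V$ for the first $b-1$ bits and set $V^j=(\bar V^{j-\iota_j},\iota_j)$. $\square$

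**Proof of Theorem 5.** We couple the nominal experiments $(x,z)$ at $\theta$ and $(x',z')$ at $\eta$. We then find a single array $s$ that satisfies (1) for both. Put $B_0=B/(K_0\log T)\ge1$. The constants $K$ below do not depend on $K_0$.

*Step 1: running counts.* Apply Lemma 7 at each node with $A=16B_0$. By (8), $d_I>A$ implies $W_I-B_0\ge d_I/16$. For small $c_0$, the relative entropy summed over the nodes is thus at most

$$K\,\mathcal E_{B_0}(\theta,\eta)\log T\le\tfrac12\log T.$$

So the full arrays $\tilde X$ and $X'$ can be coupled to agree with probability at least $1/(2\sqrt T)$. Glue this to the couplings of $z$ with $X$ and of $z'$ with $X'$ from Lemma 6. With probability at least $1/(2\sqrt T)-KT^{-2}$, every node satisfies

$$\max_{t\le T}|z([t])-z'([t])|\le KB_0\log T.\tag{9}$$

*Step 2: local agreement.* Put $\varepsilon=\kappa^5/24$ and require $\Lambda c_0\le\varepsilon$. Let $b$ be a power of two between $K_1\log T$ and $2K_1\log T$, with $K_1$ large. We retain the sums $S_I=z(I)$ and $S_I'=z'(I)$ on the blocks $I\in\mathcal D_b$, and redraw the bits inside the blocks.

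For each node and block, independently of everything else, draw vectors $v,v'$ with the two nominal laws. Couple them maximally in each coordinate, independently across coordinates. Attach chains $V,V'$ from Lemma 8 so that $v=V^{v(I)}$ and $v'=V'^{\,v'(I)}$. This is possible because a chain evaluated at an independent copy of the sum has the nominal law.

Redefine $z=V^{S_I}$ and $z'=V'^{\,S_I'}$ on $I$. Both arrays keep their laws and their block sums. In particular, the bound in (9) is preserved at block ends.

By monotonicity of the chains, the Hamming distance between $z$ and $z'$ on $I$ is at most

$$|S_I-v(I)|+\#\{k\in I:v_k\ne v'_k\}+|S_I'-v'(I)|.$$

By Hoeffding's inequality, outside an event of probability $T^{-2}$, all five counts appearing here are within $\varepsilon b$ of their means, at every node and block. The middle count has mean at most $\varepsilon b$ by (2). So the Hamming distance is at most $6\varepsilon b=\kappa^5b/4$. On the same event, $z$ has at least $\kappa b/2$ zeros and $\kappa b/2$ ones in each block.

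*Step 3: the common output.* Given $(z,z')$, draw all $x_k$ and $x'_k$ independently, from their nominal conditional laws given $z_k$ and $z'_k$ respectively. Each value has conditional probability at least $\kappa^2$. By Hoeffding's inequality, outside a further event of probability $T^{-2}$, each of the four sets

$$\{k\in I:\ x_k=1,\ x_k'=j,\ z_k=j'\},\qquad j,j'\in\{0,1\},$$

has at least $\kappa^5b/4$ elements, at every node and block.

Let $H_I=\sum_{k\in I}x_k'(z_k'-z_k)$, so that $|H_I|\le\kappa^5b/4$. If $H_I\ge0$, obtain $s$ from $z$ by two changes:

- turn $H_I$ zeros into ones at positions with $(x_k,x_k')=(1,1)$;
- turn $H_I$ ones into zeros at positions with $(x_k,x_k')=(1,0)$.

If $H_I<0$, make the reverse changes at $|H_I|$ positions each. The four sets are large enough for this. On every block,

$$\sum_I x_k(s_k-z_k)=\sum_I(1-x_k)(s_k-z_k)=\sum_I x'_k(s_k-z'_k)=0,$$

$$\sum_I(1-x_k')(s_k-z_k')=S_I-S_I'.$$

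By (9), all sums in (1) are bounded by $KB_0\log T+b$, relative to both $(x,z)$ and $(x',z')$. This is at most $B$ if $K_0$ is large.

The construction succeeds with probability at least $1/(2\sqrt T)-KT^{-2}>2/T$. At either parameter, the attacker samples the rest of the coupling conditionally on its own data. It sends $s$ if the construction succeeds, and its nominal bits otherwise. Both attacks have backlog $B$, and Lemma 3 completes the proof. $\square$

We can now compute minimax rates. Set

$$r_{\rm fast}=\min\Big\{1,\sqrt{\frac{\log T}{T}}+\frac BT\Big\},\qquad r_{\rm slow}=\min\Big\{1,\Big(\frac{B^2\log T}{T}\Big)^{1/4}\Big\}.$$

Call a map $\Gamma$ on $\Omega$ *separating* if $\|\Gamma(\theta)-\Gamma(\eta)\|\ge c\|\theta-\eta\|$ for all $\theta,\eta\in\Omega$.

**Theorem 9 (Minimax rates).** *Let $B\ge1$.*

*(a) If the regressors are i.i.d., $\sum_i\mathbb E\varphi_{1,i}\varphi_{1,i}^\top$ is positive definite and $n<p$, then $R_T^{\rm c}(B)\asymp R_T(B)\asymp r_{\rm slow}$.*

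*(b) If the regressors are periodic, $(\mu,\nu)$ is separating and $n<p$, then $R_T^{\rm c}(B)\asymp R_T(B)\asymp r_{\rm slow}$.*

*(c) If the regressors are periodic, $2n<p$ and $B\ge K\log T$ with $K$ large enough, then $R_T(B)\asymp1$.*

*(d) If the regressors are i.i.d. or periodic and $\mu$ is separating, then $R_T^{\rm c}(B)\asymp R_T(B)\asymp r_{\rm fast}$.*

*(e) Fix vectors $v_{j,i}$, $j\in[\tau]$, $i\in[n]$, that together span $\mathbb R^p$. Split $[T]$ into $\tau$ consecutive runs of length at least $\lfloor T/\tau\rfloor$, and let $\varphi_{k,i}=v_{j,i}$ on run $j$. Then $R_T^{\rm c}(B)\asymp R_T(B)\asymp r_{\rm fast}$, for any $n$.*

*Algorithm 1 attains all these upper bounds at every node. Moreover, $R_T^{\rm c}(B)\ge c\,r_{\rm fast}$ for all regressors and all $B\ge0$.*

**Proof.** Write $\delta=\|\theta-\eta\|$ and $\Delta_{k,i}=\pi_{k,i}(\theta)-\pi_{k,i}(\eta)$.

*Lower bounds.* Those in (a) and (b) follow from Theorem 2.

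For (c), use (BU) to choose a pair at a small fixed distance with equal values of $(\mu,\nu)$. Complete periods cancel, so $|m_I-m_I'|\le K$ and $|\sigma_I^2-\sigma_I'^2|\le K$ for all intervals and nodes. By (8), all $W_{I,i}$ are bounded by a constant. Hence $\mathcal E_{B/(K_0\log T)}(\theta,\eta)=0$ once $B/\log T$ is large enough, and Theorem 5 applies.

For the final claim, the nominal laws at $\theta$ and $\eta$ have relative entropy at most $KT\delta^2$. Lemma 3 then gives the term $\sqrt{\log T/T}$. Next suppose that $B\ge1$ and $\delta\le B/(2n\Lambda T)$. At $\eta$, the attacker converts each nominal bit into one with mean $\pi_{k,i}(\theta)$ by maximal coupling, and stops interfering after $B$ changes. This attack is causal. The expected number of changes needed is at most $B/2$, so the conversion is complete with probability at least $1/2$. Lemma 3 gives the term $\min\{1,B/T\}$.

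*Upper bounds in (a) and (b).* Since $\Omega$ is bounded, we may assume $r_{\rm slow}<1$. Fix $\theta$, and let $\eta\in\Omega_T$ satisfy $\delta\ge K_2r_{\rm slow}$. We first claim that some node $i$ satisfies

$$W_{I,i}\ge c_1\delta\sqrt\ell\qquad(I\in\mathcal D_\ell)\tag{10}$$

whenever $\delta\sqrt\ell$ exceeds a large constant. In (a) this holds with probability at least $c_1$, independently for different $I\in\mathcal D_\ell$. In (b) it holds for every such $I$.

In (a), (2) gives a node with $\mathbb E\Delta_{k,i}^2\ge c\delta^2$. The sum $S=\sum_{k\in I}\Delta_{k,i}$ satisfies $\mathbb ES^2\ge c\ell\delta^2$ and

$$\mathbb ES^4\le 8(\mathbb ES)^4+K\ell^2\delta^4\le K(\mathbb ES^2)^2.$$

Since $W_{I,i}\ge|S|$, the Paley–Zygmund inequality gives the claim.

In (b), some node has $|\mu_i(\theta)-\mu_i(\eta)|+|\nu_i(\theta)-\nu_i(\eta)|\ge c\delta$. Since $\sigma_I+\sigma_I'\le\sqrt\ell$, we get $d_I\ge c\delta\sqrt\ell-K$. Then (8) gives the claim.

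Now let $\ell$ be the least power of two with $\delta\sqrt\ell\ge K_3B$, where $K_3\ge\max\{16/c_1,\operatorname{diam}\Omega\}$ is a large constant. Then $\ell\le2K_3^2B^2/\delta^2$. Because $\delta$ is bounded,

$$T/\ell\ge cT\delta^2/B^2\ge cK_2^4\log T.$$

In particular, $\ell\le T$. In (a), take $K_2$ large and apply Hoeffding's inequality and a union bound. With probability at least $1-T^{-2}$, (10) then holds on at least a fraction $c_1/2$ of the intervals, simultaneously for all the net points considered. In (b) it holds on all intervals.

On these intervals $W_{I,i}-8B\ge c_1\delta\sqrt\ell/2$. Therefore

$$\mathcal E_{8B}(\eta,\theta)\ge c\,\delta^2\,\frac T\ell\ge c\,\frac{T\delta^4}{B^2}\ge cK_2^4\log T.$$

For large $K_2$, Theorem 1 excludes all these points as outputs. The total failure probability is at most $2T^{-2}\le1/T$.

*Upper bounds in (d) and (e).* For each $\eta\in\Omega_T$ we find a node and a dyadic interval with $W_{I,i}\ge c\delta T$.

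In (d), take $I=[T]$. The sum $\sum_k\Delta_{k,i}$ differs from $T(\mu_i(\theta)-\mu_i(\eta))$ by at most $K\delta\sqrt{T\log T}$. This always holds for periodic regressors. For i.i.d. regressors it holds on the whole net with probability at least $1-T^{-2}$, by Hoeffding's inequality.

In (e), (2) gives a node and a run on which $\Delta_{k,i}$ is a constant of absolute value at least $c\delta$. That run contains a dyadic interval of length at least $T/(8\tau)$.

In both cases, $\mathcal E_{8B}(\eta,\theta)\ge(c\delta T-8B)_+^2/T$. Theorem 1 now gives $\|\hat\theta_i-\theta\|\le Kr_{\rm fast}$. $\square$

## 4 Examples

Let $p=6$, let the noises be Gaussian, and let $\Omega$ be a box on which $\theta_1<\dots<\theta_6$. Consider four designs whose regressors are coordinate vectors. In each design, every eigenvalue of the joint information matrix has order $T$. By Remark 2 and Theorem 9, all four have minimax error of order $\sqrt{\log T/T}$ when $B=0$.

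Now take $B\asymp\log T$, with a sufficiently large constant, and allow anticipating attacks.

| Design | Case of Theorem 9 | Order of $R_T(B)$ |
|---|---|---|
| Six nodes, one coordinate each | (d) | $T^{-1/2}(\log T)^{1/2}$ |
| Three nodes, each alternating between two coordinates | (b) | $T^{-1/4}(\log T)^{3/4}$ |
| Two nodes, each cycling through three coordinates | (c) | $1$ |
| One node, visiting the six coordinates in six long runs | (e) | $T^{-1/2}(\log T)^{1/2}$ |

The hypothesis for the first row follows from (2). For the second row, let $\pi_1,\pi_2$ be the two probabilities seen by node $i$. Then

$$\pi_1+\pi_2=2\mu_i,\qquad (\pi_1-\pi_2)^2=4(\mu_i-\mu_i^2-\nu_i).$$

On $\Omega$, the difference $\pi_1-\pi_2$ has a fixed sign and is bounded away from zero. Hence $(\pi_1,\pi_2)$ is a Lipschitz function of $(\mu_i,\nu_i)$, and (2) shows that $(\mu,\nu)$ is separating.

## 5 Conclusion

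When an attacker can reschedule its flips, the joint information matrix no longer determines the attainable accuracy. With jointly exciting i.i.d. regressors and fewer nodes than parameters, a causal attacker with a backlog of one flip changes the minimax order from $(\log T/T)^{1/2}$ to $(\log T/T)^{1/4}$. The index $\mathcal E_B$ gives a sufficient excitation condition for all bounded exogenous regressors. For deterministic regressors, anticipating attackers and $B\gtrsim\log T$, it is also locally necessary up to logarithmic factors. Holding jointly exciting regressors constant over long runs is an order-optimal defense.

Three problems remain open. The first is a converse for arbitrary regressors against causal attackers, since Theorems 5 and 9(c) use anticipation. The second is the treatment of feedback regressors. The third is an algorithm with the same rates and a cost polynomial in $p$.

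## References

[1] L. Y. Wang, J.-F. Zhang and G. Yin, System identification using binary sensors, *IEEE Trans. Automat. Control* 48 (2003), 1892–1907.

[2] S. Xie, Y. Zhang and L. Guo, Convergence of a distributed least squares, *IEEE Trans. Automat. Control* 66 (2021), 4952–4959.

[3] Y. Wang, Y. Zhao and J.-F. Zhang, Distributed recursive projection identification with binary-valued observations, *J. Syst. Sci. Complex.* 34 (2021), 2048–2068.

[4] Jian Guo, L. Pei, W. Xue, Y. Zhao and J.-F. Zhang, Recursive binary identification under data tampering and non-persistent excitation with application to emission control, arXiv:2511.08629.

[5] J. Wang, J. Ke, Jin Guo and Y. Zhao, Recursive binary identification with differential privacy and data tampering attacks, arXiv:2601.07608.

[6] Jian Guo and J.-F. Zhang, Distributed recursive binary identification under tampering and non-persistent excitation, arXiv:2606.28913.

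[7] P. Massart and É. Nédélec, Risk bounds for statistical learning, *Ann. Statist.* 34 (2006), 2326–2366.

[8] Jian Guo, Y. Wang, W. Xue, Y. Zhao and J.-F. Zhang, Binary identification of FIR systems under nonstationary noise with unknown distributions, arXiv:2612.39257.

[9] N. Quadrianto, A. J. Smola, T. S. Caetano and Q. V. Le, Estimating labels from label proportions, *J. Mach. Learn. Res.* 10 (2009), 2349–2374.

[10] L. Birgé, Approximation dans les espaces métriques et théorie de l'estimation, *Z. Wahrsch. Verw. Gebiete* 65 (1983), 181–237.

[11] M. Lifshits and E. Setterqvist, Energy of taut strings accompanying Wiener process, *Stochastic Process. Appl.* 125 (2015), 401–427.

[12] J. Komlós, P. Major and G. Tusnády, An approximation of partial sums of independent RV's, and the sample DF. I, II, *Z. Wahrsch. Verw. Gebiete* 32 (1975), 111–131, and 34 (1976), 33–58.

[13] A. I. Sakhanenko, Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed, *Trudy Inst. Mat. (Novosibirsk)* 3 (1984), 4–49.

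[14] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[15] J. Pitman, Probabilistic bounds on the coefficients of polynomials with only real zeros, *J. Combin. Theory Ser. A* 77 (1997), 279–303.

[16] D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, II, *Ann. Statist.* 19 (1991), 633–667.

[17] L. Goldstein, Bounds on the constant in the mean central limit theorem, *Ann. Probab.* 38 (2010), 1672–1689.

[18] B. Efron, Increasing properties of Pólya frequency functions, *Ann. Math. Statist.* 36 (1965), 272–279.
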